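# Redundancy Governs Local Calibration: A Sharp Sample Exponent for Vector-Quantized Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Product quantization splits a representation space into exponentially many Voronoi cells, almost none of which contain a calibration sample. We determine how many samples are needed to calibrate a multiclass classifier in such cells, with no assumption on the labels. We consider codes with $w$ slots and $K$ codewords, and average the error over the cells defined by a random fraction $\alpha<1$ of the slots. A code distribution has *redundancy* at most $R$ if it is bounded by $e^R$ times a mixture of $M$ product distributions. For fixed $\alpha$ and $\delta>0$, we show that

$$M\exp\Big(\big(\tfrac{\alpha}{1-\alpha}+\delta\big)R\Big)$$

samples suffice, up to a factor quasi-polynomial in the remaining parameters. The procedure knows neither the distribution nor the mixture. The constant $\alpha/(1-\alpha)$ is optimal when the code is long enough, and the extra factor cannot be made polynomial. The proof rests on a new compression theorem for noise-smoothed functions on product spaces. The results are statistical, and the procedure is not computationally efficient.

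## 1 Introduction

A probability reported for one patient is useful only if it is reliable among similar patients. Calibration errors tend to be largest where data are sparse [4]. *Local calibration* [2, 3] therefore asks for reliability within neighborhoods of the representation space.

Barbera et al. [1] define these neighborhoods by product quantization. An embedding is cut into $w$ slots, and each slot is assigned one of $K$ codewords. With their choice $w=K=64$, half of the slots already define $2^{192}$ cells. They share calibration parameters across cells and prove, under regularity assumptions, that the parameters converge at a rate set by codeword frequency. That result concerns the best local fit in a parametric family, and does not bound the calibration error. It leaves open the question behind the method: *if the labels are arbitrary, how much data is needed to be calibrated in cells that contain none?*

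We answer this question for cells defined by a random fraction $\alpha<1$ of the slots. The governing quantity is the redundancy of the code, which measures how far its slots are from independent.

For example, take binary codes, $\alpha=1/2$, redundancy $\sqrt w$ and constant accuracy. Estimating each cell separately takes about $2^{w/2}$ samples. Sharing parameters through low-order codeword interactions gives the bound $\exp(O(\sqrt w\log w))$. The minimax sample size is $\exp((1+o(1))\sqrt w)$.

**Our Contributions.** For fixed $\alpha<1$, we prove the following.

- $(i)$ All tests of local calibration can be replaced by one distribution-independent family of weighted groups. For codes of redundancy $R$, its log-size is $Me^{(\alpha/(1-\alpha)+\delta)R}$ times a quasi-polynomial factor (Section 3.1).
- $(ii)$ Multicalibration on this family gives local calibration with that many samples, for arbitrary labels and without increasing the Brier score (Section 3.2).
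- $(iii)$ For sufficiently long codes, the constant $\alpha/(1-\alpha)$ and the linear dependence on $M$ are optimal. Some superpolynomial factor is also necessary (Section 3.3).

## 2 Background

**Preliminaries.** An input $\mathbf x$ has a label in $\mathcal Y$, with one-hot encoding $\mathbf y$. A fixed quantizer maps $\mathbf x$ to a code $Z\in[K]^w$, where $K\ge2$. We write $P$ for the law of $Z$. A classifier $f$ maps inputs to the probability simplex, and its Brier score is $\mathbb E\|f(\mathbf x)-\mathbf y\|_2^2$. Logarithms are natural.

The notation $S\sim\rho$ means that $S$ contains each slot independently with probability $\rho$. Let $\Omega=([K]\cup\{*\})^w$. For $z\in\Omega$, let $z_S$ be its restriction to $S$, and let $z^S$ be $z$ with the slots outside $S$ replaced by $*$. For $g:\Omega\to\mathbb R$, define

$$T_\rho g(z)=\mathbb E_{S\sim\rho}\,g(z^S).$$

These operators satisfy $T_\rho T_{\rho'}=T_{\rho\rho'}$.

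**Calibration notions and metrics.** The inputs that share a value of $Z_S$ form a Voronoi cell of the quantizer restricted to $S$. For each class $y$, fix a map $b_y$ from the simplex to $B$ bins. This covers both class-wise and multidimensional binning. With $S\sim\alpha$ independent of the data, define

$$\mathrm{LCE}_\alpha(f)=\sum_{y\in\mathcal Y}\mathbb E\,\Big|\mathbb E\big[f_y-\mathbf y_y\ \big|\ S,\ Z_S,\ b_y(f)\big]\Big| .$$

This is the population Local Calibration Error of [1, 2] for the kernel $\mathbf 1\{z_S=z'_S\}$, averaged over $S$ and not divided by $|\mathcal Y|$. It lies in $[0,2]$.

Averaging over $S$ is essential. For a fixed $S$, and in particular for $\alpha=1$, each cell could carry an independent random label. Under uniform codes, a constant fraction of the $K^{|S|}$ cells would then have to be sampled.

**Redundancy.** For an integer $M\ge1$ and $R\ge0$, put

$$\theta_{M,R}(P)=\min_V\sum_z\big(P(z)-e^RV(z)\big)_+ ,$$

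where $V$ ranges over mixtures of $M$ product distributions on $[K]^w$. We say that $P$ has *redundancy at most $R$* if $\theta_{M,R}(P)=0$.

This is a pointwise version of total correlation. Indeed, let $\mathrm{TC}=\sum_iH(Z_i\mid\mathbf y)-H(Z\mid\mathbf y)$. The naive Bayes mixture $V$ satisfies $\mathrm{KL}(P\|V)\le\mathrm{TC}$. Markov's inequality then gives $\theta_{|\mathcal Y|,R}(P)\le(\mathrm{TC}+1)/R$.

## 3 Methodology

Fix $\alpha\in(0,1)$ and $\delta>0$. Throughout, $C$ and the constants in $O(\cdot)$ depend only on $\alpha$ and $\delta$, and $C$ may change between occurrences. The accuracy $\varepsilon$ lies in $(0,1)$.

### 3.1 *Comprime:* A Small Family of Groups

Since $Z^S$ encodes the pair $(S,Z_S)$, duality gives

$$\mathrm{LCE}_\alpha(f)=\sum_{y,b}\ \max_{g:\Omega\to[-1,1]}\mathbb E\big[(f_y-\mathbf y_y)\,\mathbf 1\{b_y(f)=b\}\,T_\alpha g(Z)\big].\tag{1}$$

Local calibration is thus multicalibration against the weighted groups $T_\alpha g$. A code of redundancy $R$ may live on a set of $V$-measure $e^{-R}$. We must therefore approximate these groups outside a set even smaller than that.

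**Theorem 1 (Compression).** *For all $w,K,M,R,\varepsilon$ there is a family $\mathcal H$ of functions $[K]^w\to[-1,1]$ with*

$$\log|\mathcal H|\le M\exp\Big(\big(\tfrac{\alpha}{1-\alpha}+\delta\big)R+\log^C\tfrac{10wK}{\varepsilon}\Big)$$

*and the following property. For every mixture $V$ of $M$ product distributions and every $g:\Omega\to[-1,1]$, some $h\in\mathcal H$ satisfies $V(|T_\alpha g-h|>\varepsilon)\le e^{-R}$.*

*Proof.* See Appendices A.1–A.4. ∎

For $M=1$, truncating $T_\alpha g$ at degree $O(R+\log(1/\varepsilon))$ gives only $\log|\mathcal H|\le(wK)^{O(1+R+\log(1/\varepsilon))}$. Our construction is nonlinear and uses three observations.

1. A monotone function of $T_\alpha g$ can be recovered from its marginals on random sets of slots.
2. Each marginal is an average of slices, and each slice is a function of the same kind on fewer slots. The recovery can therefore be applied recursively.
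3. If the approximation error is controlled at all erasure rates at once, few slices at the bottom of the recursion carry any mass.

### 3.2 *Calibra:* From Groups to Cells

**Theorem 2 (Local Calibration).** *There is a procedure that, given $M,R,\varepsilon$, a classifier $f_0$ and*

$$n\ge M\exp\Big(\big(\tfrac{\alpha}{1-\alpha}+\delta\big)R+\log^C\tfrac{10wK|\mathcal Y|B}{\varepsilon}\Big)$$

*independent labeled samples, returns a classifier $f$ with the following guarantee. For every data distribution, with probability at least $0.99$,*

$$\mathrm{LCE}_\alpha(f)\le\varepsilon+4\,\theta_{M,R}(P),$$

*and the Brier score of $f$ is at most that of $f_0$.*

*Proof.* See Appendix A.5. ∎

Suppose that $P$ is at most $e^R$ times the uniform distribution. Given $S$, the cell of a test point contains a sample with probability at most $ne^RK^{-|S|}$. When $R=o(w)$ and the other parameters are fixed, Theorem 2 thus calibrates cells that are almost always empty.

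The same family also gives a density estimator.

**Corollary 1 (Learning Large Marginals).** *If $\theta_{M,R}(P)=0$, the same number of unlabeled samples suffices to find $\hat P$ with $\mathbb E_{S\sim\alpha}\|P_S-\hat P_S\|_1\le\varepsilon$, with probability at least $0.99$. Here $P_S$ denotes the law of $Z_S$.*

*Proof.* See Appendix A.5. ∎

### 3.3 Optimality

An erasure code of length $m$ can carry about $\alpha m$ symbols of information at redundancy $(1-\alpha)m\log K$. A typical cell reveals the whole message, so the label of each message must be learned separately. Theorem 2 shows that, to leading order, no distribution is harder.

**Theorem 3 (Lower Bounds).** *In each case below, every procedure using $n$ samples has $\mathbb E\,\mathrm{LCE}_\alpha(f)\ge0.8$ on some two-class problem with $\theta_{M,R}(P)=0$.*

*(a) We have $n\le K^{-C}M\exp\big((\frac{\alpha}{1-\alpha}-\delta)R\big)$ and*

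$$\frac{R}{1-\alpha}+\frac{2\log M}{\alpha}\le w\log K.\tag{2}$$

*(b) For some integer $j\ge2$ and $q=\lceil3\alpha^{-j}\rceil$, we have $n\le K^{j-1}/(10q)$, $R\ge q\log2$, $w\ge qj$, and $K$ is even.*

*Proof.* See Appendix A.6. ∎

Part (b) rules out every bound of the form $F(R)\cdot\mathrm{poly}(wK)$, even for $M=1$. Part (a) and Theorem 2, applied for every $\delta>0$, give the exact exponent.

**Corollary 2 (Sharp Exponent).** *Fix $\alpha$ and $\varepsilon\le1/2$. Let $n^\star$ be the least sample size that guarantees $\mathrm{LCE}_\alpha\le\varepsilon$ with probability $0.99$ whenever $\theta_{M,R}(P)=0$. Let $w\to\infty$ with $|\mathcal Y|\ge2$, with $K,|\mathcal Y|,B\le w^{O(1)}$ and $R\ge w^{\Omega(1)}$, and assume (2). Then*

$$n^\star=M\exp\Big(\big(\tfrac{\alpha}{1-\alpha}+o(1)\big)R\Big).$$

For $M=1$, the range (2) ends exactly where the exponent reaches $\alpha w\log K$, the cost of estimating every cell separately.

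## 4 Related Work

**Local Calibration.** Luo et al. [3] introduced the LCE. Barbera et al. [2] extended it to several classes, with bounds involving the effective sample size of each neighborhood. Such bounds are uninformative for empty neighborhoods. The rates in [1] cover empty cells, but they concern parameter estimation with $w$ and $K$ fixed. That paper also proposes connecting local calibration with multicalibration.

**Multicalibration.** The boosting step in Theorem 2 is that of Hébert-Johnson et al. [5]. Hu, Peale and Reingold [6] relate the sample complexity of such guarantees to metric entropy, and Collina et al. [7] study its dependence on the accuracy. Our contribution is the entropy bound for the groups in (1).

**Low-Degree Approximation.** Truncation by degree goes back to Linial, Mansour and Nisan [8]. Chandrasekaran et al. [9] extend it to distributions satisfying a pinned Poincaré inequality, using the same erasure process as we do. Baliga [10] obtains learning bounds for continuous laws with bounded curvature and posterior covariance. These assumptions are incomparable with ours: they allow large redundancy, but exclude the well-separated clusters that are extremal here.

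**Structure and Compression.** Eldan [11] and Austin [12] decompose measures of low gradient complexity or low dual total correlation into few near-product components, in transportation distance. Lovett, Wu and Zhang [13] compress decision lists by random restrictions. Our proof borrows several ideas:

- Fixing variables to simplify functions on overlapping sets is due to Nisan and Wigderson [14].
- Approximating a mixture by sampled components is Wyner's soft covering [15].
- The inequality for monotone links is used in [16].
- The outer loop is a potential-based approachability argument [17].

## 5 Conclusion

For cells defined by a random fraction $\alpha<1$ of the slots, each nat of redundancy costs $\alpha/(1-\alpha)$ nats of sample size in the worst case, up to lower-order terms. Statistical strength can therefore be shared across exponentially many cells without assuming that miscalibration is compositional.

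**Limitations and Future Work.** The guarantee averages over cells and does not bound the maximum local error. It is sharp over each redundancy class, but individual distributions may be much easier. We do not determine the optimal quasi-polynomial factor, and our constant $C$ grows as $\alpha\to1$ or $\delta\to0$. The procedure searches a very large family, so efficient versions for structured codes remain open.

## References

1. C. Barbera, L. Perini, G. De Toni, A. Passerini, A. Pugnana. Divide et Calibra: Multiclass local calibration via vector quantization. arXiv:2605.21060, 2026.
2. C. Barbera, L. Perini, G. De Toni, A. Passerini, A. Pugnana. Multiclass local calibration with the Jensen-Shannon distance. arXiv:2510.26566.
3. R. Luo et al. Local calibration: Metrics and recalibration. UAI, 2022.
4. M. Xiong et al. Proximity-informed calibration for deep neural networks. NeurIPS, 2023.
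5. Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.
6. L. Hu, C. Peale, O. Reingold. Metric entropy duality and the sample complexity of outcome indistinguishability. ALT, 2022.
7. N. Collina, J. Lu, G. Noarov, A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.
8. N. Linial, Y. Mansour, N. Nisan. Constant depth circuits, Fourier transform, and learnability. J. ACM, 1993.
9. G. Chandrasekaran, J. Gaitonde, A. Moitra, A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.
10. K. Baliga. Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425, 2026.
11. R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. GAFA, 2018.
12. T. Austin. Multi-variate correlation and mixtures of product measures. Kybernetika, 2020.
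13. S. Lovett, K. Wu, J. Zhang. Decision list compression by mild random restrictions. J. ACM, 2021.
14. N. Nisan, A. Wigderson. Hardness vs randomness. JCSS, 1994.
15. A. Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.
16. S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS, 2011.
17. N. Cesa-Bianchi, G. Lugosi. Potential-based algorithms in on-line prediction and game theory. Machine Learning, 2003.
18. D. Burkholder. Sharp inequalities for martingales and stochastic integrals. Astérisque, 1988.
19. A. Garsia. *Martingale Inequalities.* Benjamin, 1973.

## A Proofs

We use two standard inequalities. For martingale differences $d_i$ and $p\ge2$, Burkholder's inequality [18] gives the first bound below. For nonnegative variables $W_i$, any filtration $(\mathscr F_i)$ and $q\ge1$, the dual Doob inequality [19] gives the second:

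$$\Big\|\sum_i d_i\Big\|_p\le p\,\Big\|\sum_i d_i^2\Big\|_{p/2}^{1/2},\qquad \Big\|\sum_i\mathbb E[W_i\mid\mathscr F_{i-1}]\Big\|_q\le q\,\Big\|\sum_iW_i\Big\|_q.\tag{3}$$

### A.1 Setup for Theorem 1

Call a product distribution *rounded* if all its slot probabilities are positive multiples of $1/((w+1)K)$.

Every product distribution is at most $e$ times a rounded one. To see this, give a symbol of probability $t$ the numerator $\lfloor wKt\rfloor+1$, and increase numerators until they sum to $(w+1)K$. In a mixture, repeat a component of weight $t$ exactly $\lceil Mt\rceil$ times. It follows that every $V$ is at most $2e$ times a uniform mixture of $2M$ rounded products.

There are at most $\exp(2MwK\log((w+1)K))$ such mixtures. We may take the union of their families, and replace $M$ by $2M$ and $R$ by $R+2$. It therefore suffices to treat one fixed mixture

$$V=\frac1M\sum_{j=1}^MU^j$$

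of rounded products. We may also assume $R\le w\log((w+1)K)+1$, since at this value the exceptional set is empty.

Put $L=\log(10wK/\varepsilon)$. Choose $\alpha'\in(\alpha,1)$ with $\frac{\alpha'}{1-\alpha'}=\frac{\alpha}{1-\alpha}+\frac\delta2$, and set

$$\Lambda=\Big\lceil\frac{R+1}{1-\alpha'}\Big\rceil,\qquad\lambda=\frac{\Lambda+1}{\varepsilon}.$$

Let $\Gamma$ be the coarsest equally spaced grid from $\alpha'$ to $1$, including both endpoints, with spacing at most $\alpha/(4w\lambda)$. Let

$$\eta=\frac1{16e^5\lambda|\Gamma|(\Lambda+1)}.$$

The quantities $\Lambda,\lambda,|\Gamma|$ and $1/\eta$ are all $e^{O(L)}$.

For a rounded product $U$ and $\beta\in[\alpha,1]$, let $U_\beta$ be the law of $z^S$ with $z\sim U$ and $S\sim\beta$. This is a product distribution on $\Omega$. For $u:\Omega\to\mathbb R$, write $u_\beta=T_{\alpha/\beta}u$. Say that $u$ is *$c$-spread* for $U$ if $\|u\|_\infty\le2$ and

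$$U_\beta(\lambda|u_\beta|\ge t)\le e^{c-\beta t}\qquad\text{for all }\beta\in[\alpha,1],\ t\le\Lambda.\tag{4}$$

Finally, let $\sigma(t)=\min(1,\max(0,t))$.

### A.2 Concentration of Local Density

**Lemma 1.** *Let $\mu$ be a product distribution on $w$ finite sets, whose nonzero slot probabilities are at least $\mu_0$. Let $\mu(H)=e^{-r}$, and put $\pi_S(z)=\mu(H\mid z_S)$. Draw $z\sim\mu(\cdot\mid H)$ and $S\sim1-\tau$ independently, where $0<\tau<1$, and let $\xi=-\log\pi_S(z)$. For every $p\ge2$, with probability at least $1-e^{-p}$,*

$$\big|\xi-\mathbb E[\xi\mid z]\big|\le Cp^{3/2}\Big(p+\log\frac w{\mu_0}\Big)\sqrt{\frac{r+p}{\tau}} .$$

*Proof.* Given $(S,z_S)$, let $q$ be the conditional law of the remaining slots, and let $q_i$ be its marginals. For $i\notin S$, put

$$D_i=\log\frac{\pi_{S\cup\{i\}}(z)}{\pi_S(z)}=\log\frac{q_i(z_i)}{\mu_i(z_i)}.$$

For $i\in S$, put $D_i=0$.

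Reveal $z$, and then reveal the indicators $\mathbf 1\{i\in S\}$ in order. By Jensen's inequality, the resulting martingale differences of $\xi$ satisfy $d_i^2\le\tau^{-1}\mathbb E[D_i^2\mid\mathscr F_{i-1}]$. Hence (3) gives

$$\big\|\xi-\mathbb E[\xi\mid z]\big\|_p\le p^{3/2}\tau^{-1/2}\Big\|\sum_iD_i^2\Big\|_{p/2}^{1/2}.$$

We have $\sum_iD_i^2\le D_*^2W$, where

$$D_*=\max\big(1,\max_i|D_i|\big),\qquad W=\sum_i\min(1,D_i^2).$$

Since $D_i\le\log(1/\mu_0)$ and $\Pr(D_i\le-t)\le e^{-t}$, a union bound gives $\|D_*\|_{2p}\le C(p+\log(w/\mu_0))$.

To bound $W$, condition on $(S,z_S)$. The density of $q$ with respect to the product measure is at most $e^\xi$. By superadditivity of relative entropy,

$$\sum_{i\notin S}\sum_a\big(\sqrt{q_i(a)}-\sqrt{\mu_i(a)}\big)^2\le\sum_{i\notin S}\mathrm{KL}(q_i\|\mu_i)\le\xi .$$

Also $\min(1,\log^2t)\le7(\sqrt t-1)^2$ for $t\ge0$. Under the product measure, $W$ is therefore a sum of independent $[0,1]$ variables with total mean at most $7\xi$. It follows that

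$$\mathbb E_qe^W\le e^{\xi}e^{7(e-1)\xi}\le e^{14\xi}.$$

Unconditionally, $\mathbb Ee^{W-14\xi}\le1$ and $\mathbb Ee^\xi\le e^r$. Thus $\|W\|_p\le C(r+p)$. Hölder's inequality gives $\|\sum_iD_i^2\|_{p/2}\le\|D_*\|_{2p}^2\|W\|_p$, and Markov's inequality finishes the proof. ∎

### A.3 Compression of Level Sets

**Lemma 2.** *Fix a rounded product $U$, $c\ge0$, $\beta\in\Gamma$ and $l\in\{0,\dots,\Lambda\}$. There is a family $\mathcal F$ with $\log|\mathcal F|\le\exp(c+\delta R/2+L^C)$ such that every $c$-spread $u$ has some $\hat F\in\mathcal F$ with*

$$\|\sigma(\lambda u_\beta-l)-\hat F\|_{L^1(U_\beta)}\le\eta\,e^{c-\beta l}.$$

*Proof.* Write $\mu=U_\beta$, $\nu=e^{c-\beta l}$ and $\rho=\alpha/\beta\in[\alpha,\alpha/\alpha']$. Define

$$g_S(z)=\lambda u(z^S)-l,\qquad h=\mathbb E_{S\sim\rho}\,g_S,\qquad F=\sigma(h),\qquad H=\{h>0\}.$$

The function $g_S$ depends only on $z_S$. It satisfies $|g_S|\le3\lambda$, and its values lie in a fixed interval of length $4\lambda$. By (4), $\mu(H)\le\nu$. We include $0$ in $\mathcal F$, so we may assume $\mu(H)\ge\eta\nu$.

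Let $k$ be the least integer with $\rho^k\le(1-\rho)/L^2$. Put

$$A=7\lambda,\qquad x_j=324A\Big(\frac{\eta}{1296A}\Big)^{2^j},\qquad p=\log\frac{30\lambda}{x_k}.$$

Then $x_0=\eta/4$ and $x_{j-1}=18\sqrt{Ax_j}$. Since $k=O(\log L)$, we have $p\le L^C$.

**Step 1: The set $H$ is locally dense.** We claim that there is $\omega\le L^C\sqrt\Lambda$, independent of $u$, with the following property. For $\rho^k(1-\rho)\le\tau\le1-\rho$, $z\sim\mu(\cdot\mid H)$ and $S\sim1-\tau$,

$$\Pr\big(\pi_S(z)<e^{-\tau\beta l-\omega}\big)\le x_k/4.\tag{5}$$

Let $\beta'=\beta(1-\tau)\ge\alpha$, and consider the event $\mathcal E=\{\lambda u_{\beta'}(z^S)\ge l-1\}$. For each $z\in H$, the variable $\lambda u_{\beta'}(z^S)$ has mean $\lambda u_\beta(z)>l$ and is at most $2\lambda$. Hence $\Pr(\mathcal E\mid z)\ge1/(3\lambda)$.

If $z$ is drawn from $\mu$ instead, then $z^S\sim U_{\beta'}$, and (4) bounds the probability of $\mathcal E$ by $\nu e^{\tau\beta l+1}$. The event depends only on $(S,z_S)$. So for $z\sim\mu(\cdot\mid H)$,

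$$\Pr(\mathcal E,\ \pi_S\le t)\le\frac{t\,\nu e^{\tau\beta l+1}}{\mu(H)}\le e^{-p}\qquad\text{when }t=\eta e^{-\tau\beta l-1-p}.$$

Apply Lemma 1 with $r\le\Lambda+\log(1/\eta)$ and $\mu_0\ge e^{-O(L)}$. Its deviation bound is at most some $\omega_0\le L^C\sqrt\Lambda$. Call $(z,S)$ *exceptional* if that bound fails, or if $\mathcal E$ holds and $\pi_S\le t$. This has probability at most $2e^{-p}$.

Outside a set of $z$ of probability $6\lambda e^{-p}$, the exceptional $S$ have probability less than $1/(3\lambda)$. For each remaining $z$, some non-exceptional $S$ satisfies $\mathcal E$. Therefore $\mathbb E[\xi\mid z]\le\log(1/t)+\omega_0$.

Using Lemma 1 again, $\xi\le\log(1/t)+2\omega_0$ except with probability $7\lambda e^{-p}\le x_k/4$. This proves (5).

**Step 2: A random tree of slices.** For $1\le j\le k$, set

$$\tau_j=\rho^{j-1}(1-\rho),\qquad n_j=\Big\lceil\frac{4e^{\tau_j\beta l+\omega}}{x_k^2}\Big\rceil,\qquad m=\Big\lceil\frac{8\lambda^2\log(2|\Omega|)}{x_k^2}\Big\rceil.$$

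Draw independent sets $S_{j,a}\sim\rho$ for $j\le k$ and $a\le m$.

A node $v$ consists of a set $I$ of free slots and values for all other slots. At the root, every slot is free. A node at depth $j-1$ has children $(v,a,i)$ for $a\le m$ and $i\le n_j$. Such a child has free set $I\cap S_{j,a}$. It inherits the values of $v$ and receives fresh values from $\mu$ on $I\setminus S_{j,a}$.

Write $F_v,h_v,H_v$ for the restrictions of $F,h,H$ to $v$. Norms and measures at $v$ refer to $\mu$ on its free slots. A node at depth $j$ has $I\sim\rho^j$ and values drawn from $\mu$. Hence $\mathbb E\mu(H_v)=\mu(H)\le\nu$.

At a node of depth $j-1$, let $\Pi_a$ average over the slots $\Delta=I\setminus S_{j,a}$. Note that $\Delta\sim\tau_j$. At each point, $n_j^{-1}\sum_iF_{(v,a,i)}$ averages independent $[0,1]$ variables with mean $\Pi_aF_v$. Each is nonzero with probability $\pi=\pi_{\Delta^c}$.

The expected absolute error of this average is at most $\pi\min(2,(n_j\pi)^{-1/2})$. Weighting by $\pi/\mu(H)$ amounts to conditioning on $H$. So (5) gives

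$$\mathbb E\Big\|\Pi_aF_v-\frac1{n_j}\sum_iF_{(v,a,i)}\Big\|_1\le\mu(H)\Big(2\cdot\frac{x_k}4+\frac{x_k}2\Big)\le\nu x_k.\tag{6}$$

We now construct estimates from the leaves upward, so that

$$\mathbb E\|F_v-\hat F_v\|_1\le\nu x_j\qquad\text{at depth }j.\tag{7}$$

**Step 3: The leaves.** Put $\gamma=\rho^k\beta l+\omega$. Call a leaf *heavy* if $\mu(H_v)\ge e^{-\gamma}$. By Markov's inequality, a leaf is heavy with probability at most $\nu e^\gamma$.

At every other leaf, set $\hat F_v=0$. By (5) with $\tau=\rho^k$, this contributes at most $\nu x_k/4$ to (7).

At a heavy leaf, use the orthogonal Efron–Stein decomposition on the free slots. The component $g_{S,v}^{=J}$ vanishes unless $J\subseteq S$. Cauchy–Schwarz therefore gives

$$\|h_v^{=J}\|_2^2\le\rho^{|J|}\,\mathbb E_S\|g_{S,v}^{=J}\|_2^2.$$

So the part of $h_v$ above degree $D$ has norm at most $A\rho^{D/2}$. Choose $D=O(\gamma+p)$ to make this at most $e^{-\gamma}x_k/4$.

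The functions of degree at most $D$ form a space of dimension at most $(1+wK)^D$. For each free set, fix a net of the radius-$A$ ball in this space, at scale $e^{-\gamma}x_k/4$. It can be chosen with log-size at most $\exp(O(LD))$.

Let $\hat h_v$ be the net point nearest to $h_v$, and set $\hat F_v=\sigma(\hat h_v)$. Heavy leaves contribute at most $\nu e^\gamma\cdot e^{-\gamma}x_k/2$. Thus (7) holds at depth $k$.

**Step 4: Recovery from marginals.** Let $v$ have depth $j-1$ and free set $I$. Let $\mathcal K_v$ be the compact class of functions

$$\sigma\Big(\frac1m\sum_{a=1}^m\varphi_a(z_{I\cap S_{j,a}})\Big),\qquad|\varphi_a|\le A .$$

Define $\hat F_v$, with a fixed tie-breaking rule, as a minimizer over $F'\in\mathcal K_v$ of

$$\frac1m\sum_a\Big\|\Pi_aF'-\frac1{n_j}\sum_i\hat F_{(v,a,i)}\Big\|_1 .$$

Write $\hat F_v=\sigma(\hat h_v)$, where $\hat h_v$ is the corresponding average of the $\varphi_a$.

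We first exhibit a good competitor. Let $\kappa=\|m^{-1}\sum_ag_{S_{j,a}}-h\|_\infty\le4\lambda$. The Hoeffding maximal inequality gives

$$\mathbb E\kappa\le2\lambda\sqrt{2\log(2|\Omega|)/m}\le x_k.$$

Moreover, $\kappa$ is independent of the node $v$.

Put $\bar h=m^{-1}\sum_ag_{S_{j,a}}-\kappa$ and $\bar F=\sigma(\bar h)$. Then $\bar F_v\in\mathcal K_v$ and $h-2\kappa\le\bar h\le h$. In particular, $\bar F_v$ vanishes outside $H_v$, and

$$\mathbb E\|F_v-\bar F_v\|_1\le2\,\mathbb E[\kappa\,\mu(H_v)]\le2\nu x_k .$$

Let $d=m^{-1}\sum_a\|\Pi_a(\hat F_v-\bar F_v)\|_1$. By minimality, $d$ is at most twice the objective value of $\bar F_v$. The last display, (6) and (7) at depth $j$ give

$$\mathbb Ed\le2\nu(2x_k+x_k+x_j)\le8\nu x_j.$$

Since $\sigma$ is nondecreasing and $1$-Lipschitz,

$$\|\hat F_v-\bar F_v\|_2^2\le\langle\hat F_v-\bar F_v,\ \hat h_v-\bar h_v\rangle\le2Ad .$$

The second inequality holds because $\hat h_v-\bar h_v$ is an average of functions bounded by $2A$, the $a$-th of which is fixed by $\Pi_a$.

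The mean of $\hat F_v-\bar F_v$ is at most $d$, and $(\bar F_v-\hat F_v)_+$ is supported on $H_v$. Therefore

$$\|\hat F_v-\bar F_v\|_1\le d+2\sqrt{2Ad\,\mu(H_v)} .$$

Taking expectations and applying Cauchy–Schwarz,

$$\mathbb E\|F_v-\hat F_v\|_1\le\nu\big(10x_j+8\sqrt{Ax_j}\big)\le\nu x_{j-1}.$$

This proves (7) by induction.

**Step 5: Counting.** Since $\sum_j\tau_j\le1$, the number of leaves is

$$m^k\prod_jn_j\le\exp\big(\beta l+L^C\sqrt\Lambda\big).$$

Each leaf is heavy with probability at most $e^{c-\beta l+\gamma}$. The terms $\beta l$ cancel, so the expected number of heavy leaves is at most $\exp(c+\gamma+L^C\sqrt\Lambda)$.

By Markov's inequality, some realization has at most four times this many heavy leaves, and root error at most $4\nu x_0=\eta\nu$.

The root estimate is determined by the sets $S_{j,a}$, the positions of the heavy leaves in the tree, and their net points. Let $\mathcal F$ contain all root estimates with such a description. Using $\gamma\le\Lambda/L^2+\omega$, we obtain

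$$\log|\mathcal F|\le\exp\big(c+O(\Lambda/L)+L^C\sqrt\Lambda\big).$$

Recall that $\Lambda=O(R+1)$ and $\log\Lambda=O(L)$. Hence $O(\Lambda/L)\le\delta R/4+O(1)$. Young's inequality bounds $L^C\sqrt\Lambda$ by $\delta R/4+L^C$, with a larger $C$. ∎

### A.4 Proof of Theorem 1

**Step 1: A potential over all erasure rates.** Let $\chi(t)=\int_{-\infty}^t\sigma$ and $c_0=\alpha'\Lambda$. Define

$$\Psi_j(u)=\sum_{\beta\in\Gamma}\sum_{l=0}^\Lambda e^{\beta l-c_0}\,\mathbb E_{U^j_\beta}\,\chi(\lambda|u_\beta|-l),\qquad\Psi=\frac1M\sum_j\Psi_j.$$

Suppose $\|u\|_\infty\le2$ and $\Psi(u)\le1$. The integers $s_j=\lfloor\Psi_j(u)\rfloor+1$ sum to at most $2M$. We claim that $u$ is $c_j$-spread for $U^j$, where $c_j=c_0+5+\log s_j$.

Condition (4) is trivial if $\beta\le\alpha'$ or $t\le3$. Otherwise, round $\beta$ down to $\tilde\beta\in\Gamma$, and put $l=\lfloor t\rfloor-2$. Coupling the erasure patterns gives $\|u_\beta-u_{\tilde\beta}\|_\infty\le1/\lambda$. Also $U^j_\beta\le(\beta/\tilde\beta)^wU^j_{\tilde\beta}\le e^{1/4}U^j_{\tilde\beta}$. Since $\chi(1)=1/2$,

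$$U^j_\beta(\lambda|u_\beta|\ge t)\le e^{1/4}\,U^j_{\tilde\beta}\big(\lambda|u_{\tilde\beta}|\ge l+1\big)\le2e^{1/4}s_je^{c_0-\tilde\beta l}\le e^{c_j-\beta t}.$$

**Step 2: The gradient has a short description.** The derivative of $\Psi$ at $u$ is the linear functional

$$G(\psi)=\frac\lambda M\sum_{j,\beta,l}e^{\beta l-c_0}\,\mathbb E_{U^j_\beta}\Big[\big(\sigma(\lambda u_\beta-l)-\sigma(-\lambda u_\beta-l)\big)\psi_\beta\Big].$$

Apply Lemma 2 to $u$ and $-u$ in every term, and call the resulting functional $\hat G$. By the choice of $\eta$,

$$|G(\psi)-\hat G(\psi)|\le4e^5\lambda|\Gamma|(\Lambda+1)\,\eta\,\|\psi\|_\infty=\tfrac14\|\psi\|_\infty.$$

There are at most $2^{2M}$ choices of $(s_j)$, and $\sum_je^{c_j}\le2Me^{c_0+5}$. So $\hat G$ belongs to a fixed set of log-size at most $M\exp(c_0+\delta R/2+L^C)$.

**Step 3: Building the approximation.** Let $N=\lceil4\lambda^2(22+|\Gamma|)\rceil$. Start from $u=0$ and perform $N$ rounds. In each round, choose $\psi:\Omega\to[-1,1]$ maximizing $\hat G$, by a rule depending only on $\hat G$. Then replace $u$ by $u+(g-\psi)/N$. Throughout, $\|u\|_\infty\le2$.

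Assume $\Psi(u)\le1$ before a round. Since $\hat G(g-\psi)\le0$, we have $G(g-\psi)\le1/2$. The first-order change in $\Psi$ is thus at most $1/(2N)$.

The update changes $\lambda u_\beta$ by at most $2\lambda/N\le1/2$. The Taylor remainder of each term $\chi(\lambda|u_\beta|-l)$ is therefore at most

$$\frac{2\lambda^2}{N^2}\,\mathbf 1\{\lambda|u_\beta|\ge l-\tfrac12\}.$$

For $l\ge1$, this indicator is at most $8\chi(\lambda|u_\beta|-(l-1))$. The terms with $l=0$ have total weight at most $|\Gamma|$. So the total remainder is at most

$$\frac{2\lambda^2}{N^2}\big(8e\,\Psi(u)+|\Gamma|\big)\le\frac1{2N}.$$

By induction, $\Psi\le i/N$ after $i$ rounds.

**Step 4: Conclusion.** At the end, $u=g-\tilde g$, where $\tilde g$ is the average of the $N$ chosen functions. The terms $\beta=1$, $l=\Lambda$ of $\Psi$ give

$$V\big(|T_\alpha g-T_\alpha\tilde g|\ge\varepsilon\big)\le2e^{c_0-\Lambda}\le e^{-R}.$$

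Let $\mathcal H$ contain all possible $T_\alpha\tilde g$. Each is determined by $N=e^{O(L)}$ choices of $\hat G$. Since $c_0\le(\frac\alpha{1-\alpha}+\frac\delta2)R+O(1)$, the size bound follows. ∎

### A.5 Proof of Theorem 2 and Corollary 1

**Theorem 2.** Take $\mathcal H$ from Theorem 1 with accuracy $\varepsilon/16$ and with $R+\log(200|\mathcal Y|B/\varepsilon)$ in place of $R$.

For a classifier $f$ and a tuple $(h_{y,b})$ of members of $\mathcal H$, let $\mathbf h(\mathbf x)$ have entries $h_{y,b_y(f(\mathbf x))}(Z)$. Let $\mathrm{MC}(f)$ be the maximum of $\mathbb E\langle f-\mathbf y,\mathbf h\rangle$ over all tuples.

Let $V$ attain $\theta=\theta_{M,R}(P)$, and approximate each maximizer in (1) by a member of $\mathcal H$. The union of the $|\mathcal Y|B$ exceptional sets has $P$-probability at most $\theta+\varepsilon/200$. Since $\|f-\mathbf y\|_1\le2$,

$$\mathrm{LCE}_\alpha(f)\le\mathrm{MC}(f)+\frac\varepsilon8+4\Big(\theta+\frac\varepsilon{200}\Big)\le\mathrm{MC}(f)+\frac\varepsilon4+4\theta.$$

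Start from $f_0$. In each round, use a fresh batch to estimate all the correlations $\mathbb E\langle f-\mathbf y,\mathbf h\rangle$ within $\varepsilon/4$. If every estimate is at most $\varepsilon/2$, stop. In that case $\mathrm{MC}(f)\le3\varepsilon/4$, as required.

Otherwise, take a violating $\mathbf h$ and replace $f$ by the Euclidean projection of $f-\frac{\varepsilon}{4|\mathcal Y|}\mathbf h$ onto the simplex. The true correlation is at least $\varepsilon/4$, and $\|\mathbf h\|_2^2\le|\mathcal Y|$. So the Brier score falls by at least $\varepsilon^2/(16|\mathcal Y|)$, and there are at most $32|\mathcal Y|/\varepsilon^2$ updates.

By Hoeffding's inequality, batches of size $O(\varepsilon^{-2}(|\mathcal Y|B\log|\mathcal H|+\log(2|\mathcal Y|/\varepsilon)))$ make all estimates accurate with probability $0.99$. The total is within the stated bound. ∎

**Corollary 1.** Take $\mathcal H$ with parameters $2M$, $R+\log(32/\varepsilon)$ and $\varepsilon/8$. Output any $\hat P$ with $\theta_{M,R}(\hat P)=0$ whose means on $\mathcal H$ are within $\varepsilon/4$ of the empirical means. With probability $0.99$, $P$ itself qualifies.

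Apply Theorem 1 to the average of the mixtures dominating $P$ and $\hat P$. Every $T_\alpha g$ is then within $\varepsilon/4$ of a single $h\in\mathcal H$ in both $L^1(P)$ and $L^1(\hat P)$. Hence

$$\mathbb E_S\|P_S-\hat P_S\|_1=\max_{|g|\le1}\big(\mathbb E_PT_\alpha g-\mathbb E_{\hat P}T_\alpha g\big)\le\frac\varepsilon4+\frac\varepsilon2+\frac\varepsilon4.\qquad∎$$

### A.6 Proof of Theorem 3

In both constructions, the input is the code itself. By Jensen's inequality, dropping the bins can only decrease $\mathrm{LCE}_\alpha$. It suffices to bound the error averaged over a random choice of problem.

**Part (a).** Choose $\alpha_0\in[\alpha/2,\alpha)$ with $\frac{\alpha_0}{1-\alpha_0}\ge\frac\alpha{1-\alpha}-\delta$, and let $m_0$ be a large constant.

For every $m$, there is a set of $\lceil K^{\alpha_0m-m_0}\rceil$ words in $[K]^m$ such that a uniform member is identified by its slots in $S\sim\alpha$ with probability at least $0.99$. To see this, choose distinct words at random. By Hoeffding's inequality, $|S|\ge\alpha_0m-m_0/2$ except with probability $e^{-4(\alpha-\alpha_0)m_0}$. For such $S$, the probability that another word agrees with the given one on $S$ is at most $2^{-m_0/2}$.

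Place two such sets on disjoint blocks of lengths

$$m_1=\Big\lfloor\frac{\log M}{\alpha_0\log K}\Big\rfloor,\qquad m_2=\max\Big(0,\Big\lfloor\frac{R/\log K-m_0}{1-\alpha_0}\Big\rfloor\Big).$$

The blocks fit by (2). The sizes $J_1,J_2$ of the two sets satisfy

$$J_1\le M,\qquad\frac{K^{m_2}}{J_2}\le e^R,\qquad J_1J_2\ge K^{-C}Me^{\alpha_0R/(1-\alpha_0)}.$$

Let $P$ draw the two words uniformly and independently, and fill the remaining slots uniformly. Then $P\le e^RV$, where each of the $J_1$ components of $V$ fixes the first word and is uniform elsewhere.

Assign an independent fair label to each pair of words, and suppose $n\le J_1J_2/10$. With probability at least $0.88$, the test cell identifies its pair and that pair is absent from the sample. The label is then constant on the cell and independent of $f$. The expected $\ell_1$ error on such a cell is at least $1$, so $\mathbb E\,\mathrm{LCE}_\alpha(f)\ge0.88$.

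**Part (b).** Take $q$ disjoint groups of $j$ slots. Give each group an independent uniformly random table $[K]^{j-1}\to\{0,1\}$.

Draw a fair label $Y\in\{0,1\}$. Draw $Z$ uniformly, subject to one constraint per group: the parity of its first slot equals $Y$ plus the table entry at its other slots, modulo $2$. Then $P$ is at most $2^q$ times the uniform distribution.

With probability at least $1-nq/K^{j-1}\ge0.9$, none of the table entries used by the test point occurs in the sample. In that case $Y$ is independent of the sample and of $Z$. Hence $\mathbb E[1-f_Y]\ge0.45$.

Independently, $S$ contains a whole group with probability at least $1-e^{-3}>0.95$. The cell then determines $Y$, and its $\ell_1$ error is the conditional mean of $2(1-f_Y)$. Therefore

$$\mathbb E\,\mathrm{LCE}_\alpha(f)\ge2\cdot0.95\cdot0.45>0.8.\qquad∎$$
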